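\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\iv}[2]{\llbracket #1,\, #2 \rrbracket}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Idet}{I_{\mathrm{det}}}
\newcommand{\Iinf}{I_{\mathrm{inf}}}
\newcommand{\ndet}{n_{\mathrm{det}}}
\newcommand{\ddet}{\delta_{\mathrm{det}}}

\title{\textbf{Short Proofs of Type I Error Control for Post Hoc Attribution in Multivariate Change-Point Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two procedures of Ouerfelli, Arlot, Bleakley and Pamphile that decide whether a block of coordinates takes part in a detected change: the grid-based two-sample test (GTST) and the hold-out test. Both have level $\alpha_0+\alpha_1$, where $\alpha_0$ bounds the probability of mislocalization and $\alpha_1$ is the level of an arbitrary two-sample test. We give short, self-contained proofs of both theorems under the original assumptions. The only lemma is an instance of the pigeonhole principle. The GTST theorem then follows by rounding inequalities down to the grid, and the hold-out theorem from one Lipschitz bound, with the slightly smaller level $\alpha_0+\alpha_1-\alpha_0\alpha_1$.
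\end{abstract}

\section{Introduction}

A change-point detector divides a time series into stretches on which the distribution is constant. Kernel methods do this without a parametric model and with finite-sample bounds on the localization error \citep{Arlot2019,Garreau2018}. For a multivariate series, one also wants to know which coordinates have changed. It is not enough to run a two-sample test across an estimated change-point, because the data have already been used to choose the two samples.

Several works correct for this selection. \citet{Jewell2022} condition on the output of the detector to test for a change in mean; their question is whether a detected change is real. \citet{Peng2026} attribute a change to individual coordinates by maximizing rank statistics over splits. Their guarantee holds for any detector, but it concerns these particular statistics and the hypothesis that a coordinate is identically distributed over the whole window.

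The setting of this paper is that of \citet{OABP}, abbreviated OABP below. They allow several change-points and any two-sample test of level $\alpha_1$, provided that the detector is accurate with probability at least $1-\alpha_0$. Their main result (Theorem~3) is that GTST has level $\alpha_0+\alpha_1$, and their Theorem~9 gives the same level for a hold-out test. To our knowledge, the original proofs are the only ones available. They go through eight lemmas, the first of which invokes Lemma~3.1 of \citet{Garreau2018}.

In this paper, we prove both theorems from the definitions, with one three-sentence lemma and no external result. First, we describe the GTST candidates by inequalities of the form $x\le y+k\eta$, where $\eta$ is the grid step and $k$ is an integer. Rounding down to the grid preserves every such inequality, so the rounded true change-points inherit the required constraints directly from the assumptions. Second, we observe that the level of a local test depends only on the two outer endpoints of its samples, wherever the cut between them falls. For the hold-out test, each of these endpoints takes one line.

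The simplification lies in the deterministic part of the argument, which makes up almost all of the original proofs. The probabilistic ideas are not ours. Comparing GTST with the local test at the rounded true change-points is the idea of OABP. It is an instance of testing over a confidence set for a nuisance parameter \citep{Loh1985,BergerBoos1994,Silvapulle1996}; see \citet{LeebPotscher} for the history. The hold-out argument uses the independence provided by data splitting \citep{Cox1975}, as in OABP. The stability of integer difference constraints under rounding is also classical, and is used for instance to discretize real-time systems \citep{HMP1992}.

\paragraph{Outline.} Section~\ref{sec:background} sets out the model and the two facts shared by both proofs. Section~\ref{sec:methods} describes each procedure and proves its level. Section~\ref{sec:conclusion} concludes. The appendices contain the pigeonhole argument and an example in which GTST attains its bound.

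\section{Background}\label{sec:background}

\subsection{Definition of parameters}

We write $\iv{a}{b}$ for the set of integers $t$ with $a\le t\le b$, which is empty if $a>b$. A \emph{segmentation} of $\iv{1}{N}$ into $\kappa$ segments is a sequence of integers $0=s_0<s_1<\dots<s_\kappa=N$. Its segments are the sets $\iv{s_{r-1}+1}{s_r}$. For segmentations $s$ and $t$ with $\kappa$ and $\kappa'$ segments, let
\[
d_\infty^{(1)}(s,t):=\max_{1\le r<\kappa}\ \min_{1\le k<\kappa'}|s_r-t_k|.
\]

The observations $X_1,\dots,X_n$ are independent, with values in a measurable space $\mathcal X$. The true segmentation $\tau^\star$ of $\iv{1}{n}$ has $\kappa^\star\ge2$ segments. On the $r$-th segment the observations have law $P_{(r)}$, and $P_{(r)}\ne P_{(r+1)}$. The shortest segment has length $n\underline\Lambda_{\tau^\star}:=\min_r(\tau^\star_r-\tau^\star_{r-1})$.

\subsection{Assumptions and properties related to change-point detection}

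A detector returns a segmentation $\hat\tau$ of $\iv{1}{n}$. Fix $\alpha_0\in(0,1)$ and an integer $\delta_n\ge1$. The following are Assumptions~1 and~2 of OABP.

\begin{assumption}[Detection and localization]\label{a:loc}
On an event $\Omega$ of probability at least $1-\alpha_0$, the segmentation $\hat\tau$ has $\kappa^\star$ segments and $d_\infty^{(1)}(\tau^\star,\hat\tau)\le\delta_n$.
\end{assumption}

\begin{assumption}[Minimal spacing]\label{a:spacing}
$n\underline\Lambda_{\tau^\star}>\delta_n(1+\mathbf 1_{\kappa^\star>2})$.
\end{assumption}

The spacing is needed only to pair each true change-point with the estimate of the same rank.

\begin{lemma}\label{lem:match}
Let $s$ and $t$ be segmentations of $\iv{1}{N}$ into $\kappa\ge2$ segments, with $d_\infty^{(1)}(s,t)\le\delta$. If $\kappa=2$, or if every segment of $s$ has more than $2\delta$ points, then $|s_r-t_r|\le\delta$ for all $r\in\iv{0}{\kappa}$.
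\end{lemma}

This fact is known: compare Lemma~1 of OABP and Lemma~3.1 of \citet{Garreau2018}. Appendix~\ref{app:match} proves it directly.

\subsection{Post hoc attribution}

Let $\phi:\mathcal X\to\mathcal Z$ be measurable, typically the projection onto a block of coordinates. Put $Z_t:=\phi(X_t)$, and let $P^\phi_{(r)}$ be the image of $P_{(r)}$ under $\phi$. For a fixed $i\in\iv{1}{\kappa^\star-1}$, called $i_0$ in OABP, we test
\[
H_0^\phi:\ P^\phi_{(i)}=P^\phi_{(i+1)}\qquad\text{against}\qquad H_1^\phi:\ P^\phi_{(i)}\ne P^\phi_{(i+1)}.
\]

Both procedures use an arbitrary two-sample test of level $\alpha_1$. Given two independent i.i.d.\ samples from the same law, it returns $1$ (rejection) with probability at most $\alpha_1$. As in OABP, it returns $0$ if a sample is empty. We write $T(A,B)\in\{0,1\}$ for its output on $(Z_t)_{t\in A}$ and $(Z_t)_{t\in B}$. Any auxiliary randomness in $T$ is independent of everything else.

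Call a pair $(A,B)$ of index sets \emph{safe} if, for some integer $b$,
\[
A\subseteq\iv{\tau^\star_{i-1}+1}{b}\qquad\text{and}\qquad B\subseteq\iv{b+1}{\tau^\star_{i+1}}.
\]
Nothing is required of the cut $b$. Under $H_0^\phi$,
\begin{equation}\label{eq:safe}
\Prob\bigl(T(A,B)=1\bigr)\le\alpha_1\qquad\text{for every non-random safe pair }(A,B).
\end{equation}
Indeed, $T(A,B)=0$ if $A$ or $B$ is empty. Otherwise $\tau^\star_{i-1}<b<\tau^\star_{i+1}$, so $A$ and $B$ are disjoint subsets of $\iv{\tau^\star_{i-1}+1}{\tau^\star_{i+1}}$, where the $Z_t$ are i.i.d.

\section{Methods (post hoc procedures)}\label{sec:methods}

\subsection{Grid-based two-sample test (GTST)}

\subsubsection{Method description}

Fix a grid step $\eta\in\iv{1}{2\delta_n}$. Let $\rho(x):=\eta\lfloor x/\eta\rfloor$ denote rounding down to the grid, and put
\[
m:=\lceil2\delta_n/\eta\rceil,\qquad \lambda:=\rho(n\underline\Lambda_{\tau^\star}).
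\]
A \emph{candidate} is a triple $u=(u_{i-1},u_i,u_{i+1})$ of multiples of $\eta$ such that
\begin{equation}\label{eq:cand}
\rho(\hat\tau_r-\delta_n)\le u_r\le\rho(\hat\tau_r-\delta_n)+m\eta,\qquad r\in\{i-1,i,i+1\}.
\end{equation}
It defines the two segments
\[
S^-(u):=\iv{u_{i-1}+\eta}{u_i},\qquad S^+(u):=\iv{u_i+\eta}{u_{i+1}},
\]
subject to two boundary rules. The left endpoint of $S^-(u)$ is replaced by $1$ if $i=1$. The right endpoint of $S^+(u)$ is replaced by $n$ if $i+1=\kappa^\star$, and is clipped to $[0,n]$ otherwise.

Let $\mathcal E$ be the set of pairs $(S^-(u),S^+(u))$, with $u$ a candidate, that satisfy
\begin{equation}\label{eq:length}
|S^-(u)|,\ |S^+(u)|\ge\lambda-\eta+1,\qquad\text{and}\quad|S^-(u)|\ge\lambda\ \text{ if } i=1.
\end{equation}
GTST rejects when every pair in $\mathcal E$ leads to a rejection:
\[
T^{\mathrm{GTST}}:=\prod_{(A,B)\in\mathcal E}T(A,B).
\]

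This is exactly the test of OABP. Their indices $\beta,\gamma,\zeta\in\iv{0}{m}$ enumerate the solutions of \eqref{eq:cand}, and their thresholds are $\ell_\eta=\lambda-\eta+1$ and $\ell^-_\eta=\lambda$. Hence $\mathcal E$ is their restricted family $\widetilde{\underline{\mathcal E}}_{i_0,\eta}$. A factor with a segment reaching outside $\iv{1}{n}$ may be given either value in $\{0,1\}$. So may the decision of either procedure when the detector returns the wrong number of segments. The proofs do not depend on these choices.

\subsubsection{Theoretical analysis}

The map $\rho$ is nondecreasing and commutes with translation by $\eta$. Therefore, for every $k\in\mathbb Z$,
\begin{equation}\label{eq:round}
x\le y+k\eta\quad\Longrightarrow\quad\rho(x)\le\rho(y)+k\eta.
\end{equation}

\begin{theorem}[OABP, Theorem 3]\label{thm:gtst}
Under Assumptions~\ref{a:loc} and~\ref{a:spacing}, the test $T^{\mathrm{GTST}}$ of $H_0^\phi$ against $H_1^\phi$ has level $\alpha_0+\alpha_1$.
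\end{theorem}

\begin{proof}
Take $u_r:=\rho(\tau^\star_r)$ and $(A,B):=(S^-(u),S^+(u))$. This pair is non-random. It is safe, with cut $u_i$, because $u_r\le\tau^\star_r<u_r+\eta$.

On $\Omega$, Lemma~\ref{lem:match} and the bounds $2\delta_n\le m\eta$ and $\lambda\le n\underline\Lambda_{\tau^\star}$ give
\[
\hat\tau_r-\delta_n\le\tau^\star_r\le(\hat\tau_r-\delta_n)+m\eta\quad(0\le r\le\kappa^\star),
\qquad
\tau^\star_{r-1}\le\tau^\star_r-\lambda\quad(1\le r\le\kappa^\star).
\]
Apply \eqref{eq:round} to these inequalities. The first group becomes \eqref{eq:cand}. The second becomes $u_r-u_{r-1}\ge\lambda$. This gives \eqref{eq:length}, since $0=u_0\le u_{i+1}\le n$ means that the boundary rules can only lengthen $A$ and $B$, and that $|A|=u_1-u_0$ if $i=1$.

Thus, on $\Omega$, $T(A,B)$ is one of the factors of $T^{\mathrm{GTST}}$. Under $H_0^\phi$, \eqref{eq:safe} yields
\[
\Prob\bigl(T^{\mathrm{GTST}}=1\bigr)\le\Prob(\Omega^c)+\Prob\bigl(T(A,B)=1\bigr)\le\alpha_0+\alpha_1.\qedhere
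\]
\end{proof}

\begin{remark}[Comparison with the original proof]
In their Lemma~2, OABP solve for the indices $\beta,\gamma,\zeta$ of the pair $(A,B)$ and bound them. They then need a separate computation of the lengths of $A$ and $B$, by cases. Both steps rest on a two-sided estimate for differences of integer parts (their Lemma~10). Above, no index is computed, and one application of \eqref{eq:round} settles both position and length.
\end{remark}

\begin{remark}[Variants and sharpness]
OABP allow smaller thresholds in \eqref{eq:length}, and their Algorithm~1 retains $H_0^\phi$ outright when an estimated segment is too short. Each modification can only decrease $T^{\mathrm{GTST}}$, so Theorem~\ref{thm:gtst} covers both. Appendix~\ref{app:sharp} shows that the bound $\alpha_0+\alpha_1$ can be attained.
\end{remark}

\subsection{Hold-out method}

\subsubsection{Method description}

Split $\iv{1}{n}$ into a detection set $\Idet=\{j_1<\dots<j_{\ndet}\}$ and its complement $\Iinf$. The split is either fixed or drawn independently of the data. The detector sees only $X_{j_1},\dots,X_{j_{\ndet}}$, and returns a segmentation $\hat s$ of $\iv{1}{\ndet}$. Its target is the sequence of counts
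\[
s_r:=\bigl|\Idet\cap\iv{1}{\tau^\star_r}\bigr|,\qquad 0\le r\le\kappa^\star.
\]
OABP write $\tau^{\star,\mathrm{det}}$ and $\hat\tau^{\mathrm{det}}$ for $s$ and $\hat s$. The next assumption gathers their Assumptions~3--5. In it, $\ddet\ge0$ is an integer that may depend on the split.

\begin{assumption}[Coverage, spacing and localization on the detection set]\label{a:hold}
Every true segment contains more than $\ddet(1+\mathbf 1_{\kappa^\star>2})$ elements of $\Idet$. On an event $\widetilde\Omega$ of probability at least $1-\alpha_0$, the segmentation $\hat s$ has $\kappa^\star$ segments and $d_\infty^{(1)}(s,\hat s)\le\ddet$.
\end{assumption}

Put $j_0:=0$, and let $p:=\max_{1\le k\le\ndet}(j_k-j_{k-1})$ be the largest gap. Define
\[
a:=\begin{cases}j_{\hat s_{i-1}}+p(\ddet+1)&\text{if }i>1,\\ 1&\text{if }i=1,\end{cases}
\qquad
c:=\begin{cases}j_{\hat s_{i+1}}-p\,\ddet&\text{if }i+1<\kappa^\star,\\ j_{\ndet}&\text{if }i+1=\kappa^\star,\end{cases}
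\]
and $b:=j_{\hat s_i+1}-1$. The hold-out test is
\[
T^{\mathrm{holdout}}:=T\bigl(\iv{a}{b}\cap\Iinf,\ \iv{b+1}{c}\cap\Iinf\bigr).
\]
These are the two inference segments of OABP, whose parameters are $q_{\mathrm{det}}=p-1$ and $\delta_n^{\mathrm{tot}}=p\,\ddet$.

\subsubsection{Theoretical analysis}

Under Assumption~\ref{a:hold}, every true segment meets $\Idet$, so $s$ is a segmentation of $\iv{1}{\ndet}$. The definitions of $s$ and $p$ say that
\begin{equation}\label{eq:lip}
j_{s_r}\le\tau^\star_r<j_{s_r+1}\quad(1\le r<\kappa^\star),\qquad |j_k-j_l|\le p\,|k-l|\quad(0\le k,l\le\ndet).
\end{equation}

\begin{theorem}[OABP, Theorem 9, with a smaller level]\label{thm:hold}
Under Assumption~\ref{a:hold}, the test $T^{\mathrm{holdout}}$ of $H_0^\phi$ against $H_1^\phi$ has level $\alpha_0+\alpha_1-\alpha_0\alpha_1$.
\end{theorem}

\begin{proof}
The variable $V:=(\Idet,\hat s)$ takes finitely many values. Fix a value $v$ that it takes on $\widetilde\Omega$, and let $(A,B)$ be the pair tested when $V=v$. For this value, Lemma~\ref{lem:match} gives $|s_r-\hat s_r|\le\ddet$ for all $r$. By \eqref{eq:lip},
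\begin{align*}
\tau^\star_{i-1}&<j_{s_{i-1}+1}\le j_{\hat s_{i-1}}+p(\ddet+1)=a&&\text{if }i>1,\\
\tau^\star_{i+1}&\ge j_{s_{i+1}}\ge j_{\hat s_{i+1}}-p\,\ddet=c&&\text{if }i+1<\kappa^\star.
\end{align*}
In the remaining cases, $\tau^\star_0=0<a$ and $\tau^\star_{\kappa^\star}=n\ge c$. Hence $(A,B)$ is safe, with cut $b$.

The event $\{V=v\}$ involves no observation indexed by $A\cup B$, so it is independent of $T(A,B)$. Under $H_0^\phi$, \eqref{eq:safe} therefore gives
\[
\Prob\bigl(V=v,\ T^{\mathrm{holdout}}=0\bigr)\ge(1-\alpha_1)\,\Prob(V=v).
\]
These events $\{V=v\}$ are disjoint and cover $\widetilde\Omega$. Summing over $v$, we obtain $\Prob(T^{\mathrm{holdout}}=0)\ge(1-\alpha_1)(1-\alpha_0)$.
\end{proof}

\begin{remark}[Comparison with the original proof]
OABP construct $s$ from left and right projections onto $\Idet$ (their Lemmas~4--6). They then carry a two-sided localization bound back to the original time scale (Lemma~7), and bound all four endpoints of the inference segments (Lemma~8). Defining $s$ by counting removes the projections. Because the cut of a safe pair is arbitrary, the two inner endpoints need no bound, and each outer endpoint needs only a one-sided inequality.
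\end{remark}

\begin{remark}[Single change-point]
Suppose that $\kappa^\star=2$ and that the detector always returns two segments. The tested pair is then safe for every value of $V$, so the same proof gives level $\alpha_1$ without any localization assumption. This recovers Remark~6 of OABP.
\end{remark}

\subsection{Block-wise post hoc attribution}

Suppose that $L$ blocks are tested after a single run of the detector. In both proofs, the localization event and the safe pair do not depend on $\phi$. The probability of mislocalization is thus counted once, and each unchanged block adds at most $\alpha_1$ by \eqref{eq:safe}. This gives the bound $\alpha_0+L\alpha_1$ of OABP on the family-wise error rate.

\section{Conclusion}\label{sec:conclusion}

The two procedures are valid for the same reason. When localization succeeds, a rejection requires the local test to reject on a safe pair that was chosen without looking at the observations it indexes. Rounding shows that GTST includes such a pair, and a Lipschitz bound shows that the hold-out pair is one.

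Like the original theorems, ours take the localization radius and the grid step to be independent of the observations. The experiments of OABP estimate both from the data. A data-dependent grid step makes the comparison pair of Theorem~\ref{thm:gtst} random, and we make no claim about that variant.

\appendix

\section{Proof of the Technical Lemma}\label{app:match}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
The $\kappa-1$ intervals $[s_r-\delta,s_r+\delta]$, $1\le r<\kappa$, are pairwise disjoint and ordered from left to right (there is only one if $\kappa=2$). Each contains at least one of the $\kappa-1$ points $t_1<\dots<t_{\kappa-1}$, so each contains exactly one, and the $r$-th interval contains $t_r$. Finally, $s_0=t_0$ and $s_\kappa=t_\kappa$.
\end{proof}

\section{Complement: the GTST bound is attained}\label{app:sharp}

This example is not used in the proofs. Let $0<\alpha_0\le\alpha_1\le1/2$ and $n=12$. Take $X_t=(Z_t,\mathbf 1_{t>4})$, with the $Z_t$ i.i.d.\ uniform on $[0,1]$. Then $\tau^\star=(0,4,12)$, and $H_0^\phi$ holds for the first coordinate. Choose $\delta_n=1$ and $\eta=2$, so that $m=1$ and $\lambda=4$.

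Let the detector return the single change-point $\hat\tau_1=4$ if $Z_1\le1-\alpha_0$, and $\hat\tau_1=8$ otherwise. Assumptions~\ref{a:loc} and~\ref{a:spacing} hold. Let the local test use only the first value $z$ of its first sample. If that sample has at most four points, it rejects when $z\le\alpha_1$; otherwise, it rejects when $z>1-\alpha_1$. This test has level $\alpha_1$.

If $\hat\tau_1=4$, the candidates have $u_1\in\{2,4\}$, and only $u_1=4$ satisfies \eqref{eq:length}. GTST then rejects exactly when $Z_1\le\alpha_1$. If $\hat\tau_1=8$, the candidates have $u_1\in\{6,8\}$, and both local tests reject because $Z_1>1-\alpha_0\ge1-\alpha_1$. The rejection event is therefore the disjoint union of $\{Z_1\le\alpha_1\}$ and $\{Z_1>1-\alpha_0\}$, which has probability $\alpha_0+\alpha_1$.

\begin{thebibliography}{99}

\bibitem[Arlot et~al.(2019)]{Arlot2019}
S.~Arlot, A.~Celisse and Z.~Harchaoui.
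A kernel multiple change-point algorithm via model selection.
\emph{Journal of Machine Learning Research}, 20(162):1--56, 2019.

\bibitem[Berger and Boos(1994)]{BergerBoos1994}
R.~L. Berger and D.~D. Boos.
P values maximized over a confidence set for the nuisance parameter.
\emph{Journal of the American Statistical Association}, 89:1012--1016, 1994.

\bibitem[Cox(1975)]{Cox1975}
D.~R. Cox.
A note on data-splitting for the evaluation of significance levels.
\emph{Biometrika}, 62:441--444, 1975.

\bibitem[Garreau and Arlot(2018)]{Garreau2018}
D.~Garreau and S.~Arlot.
Consistent change-point detection with kernels.
\emph{Electronic Journal of Statistics}, 12:4440--4486, 2018.

\bibitem[Henzinger et~al.(1992)]{HMP1992}
T.~A. Henzinger, Z.~Manna and A.~Pnueli.
What good are digital clocks?
In \emph{Automata, Languages and Programming}, LNCS 623, pages 545--558. Springer, 1992.

\bibitem[Jewell et~al.(2022)]{Jewell2022}
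S.~Jewell, P.~Fearnhead and D.~Witten.
Testing for a change in mean after changepoint detection.
\emph{Journal of the Royal Statistical Society, Series B}, 84:1082--1104, 2022.

\bibitem[Leeb and P\"otscher(2012)]{LeebPotscher}
H.~Leeb and B.~M. P\"otscher.
Testing in the presence of nuisance parameters: some comments on tests post-model-selection and random critical values.
arXiv:1209.4543, 2012.

\bibitem[Loh(1985)]{Loh1985}
W.-Y. Loh.
A new method for testing separate families of hypotheses.
\emph{Journal of the American Statistical Association}, 80:362--368, 1985.

\bibitem[Ouerfelli et~al.(2026)]{OABP}
D.-E. Ouerfelli, S.~Arlot, K.~Bleakley and P.~Pamphile.
Post hoc inference for component attribution in multivariate change-point detection.
arXiv:2607.14814, 2026.

\bibitem[Peng et~al.(2026)]{Peng2026}
C.~Peng, M.~Wu, Q.~Yan, D.~Chen and Z.~Shen.
ARM: detector-agnostic changepoint attribution with finite-sample error control.
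arXiv:2608.01691, 2026.

\bibitem[Silvapulle(1996)]{Silvapulle1996}
M.~J. Silvapulle.
A test in the presence of nuisance parameters.
\emph{Journal of the American Statistical Association}, 91:1690--1693, 1996. Correction, 92:801, 1997.

\end{thebibliography}

\end{document}
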